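# Sharp Concentration of Mini-batch Partial Optimal Transport under Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch partial optimal transport (m-POT) averages, over $k$ pairs of mini-batches of size $m$ drawn from $n$ samples, the cost of moving a fraction $s$ of the mass. Its existing concentration guarantee requires sub-exponential data, treats one value of $s$, and has order $\sqrt{m/n}+1/\sqrt{k}$ up to logarithms. We show that the error is controlled by the *marginal cost* of the last unit of transported mass. This gives a bound of order $\sqrt{s/N}$ times a moment norm of the marginal cost, where $N=\min\{n,km\}$. It holds for every nonnegative ground cost and for all fractions up to $s$ simultaneously. For fixed $s<1$ and polynomial tails of any positive index, including tails with infinite mean, we then determine the worst-case probability of an error of size $x$. Once $m$ exceeds an explicit constant, its exponent has order

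$$\min\big\{N\log(1+x^2),\ m\log\big(K(2+x)\big)\big\},\qquad K=\min\Big\{k,\binom nm\Big\}.$$

The proofs rest on an interlacing property of marginal costs.

## 1. Introduction

Optimal transport (OT) between large samples is commonly replaced by an average of small transport problems. Fatras et al. (2020; 2021a) studied this mini-batch estimator as an incomplete U-statistic, and Fatras et al. (2021b) treated its unbalanced version. Nguyen et al. (2022) proposed m-POT, which moves only a fraction $s$ of the mass of each mini-batch. Their Theorem 1 bounds the deviation of m-POT from its population value.

That theorem controls each mini-batch through the largest entry of the full cost matrix. It therefore needs light tails, and partial transportation contributes only a factor $s$. However, a partial plan is free to avoid the expensive entries. We quantify the resulting gain: m-POT has Gaussian-type deviations even when the cost of full transport has no expectation.

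**Contributions.** Our results are the following.

1. We prove a concentration inequality for arbitrary measures and nonnegative costs, whose scale is the marginal cost of transport (Theorem 1). It is uniform in the transported fraction, with no logarithmic price. In the setting of Nguyen et al. (2022), it improves their bound by a factor of order at least $\sqrt{sm}$. For sufficiently overlapping measures on $\mathbb R^d$ and Euclidean cost, it gives the faster rate $m^{-1/d}N^{-1/2}$.

2. Under polynomial tails, we find the worst-case deviation exponent up to constant factors, jointly in $n$, $m$, $k$ and the size of the deviation (Theorem 2). The condition that we impose on the tail index is necessary, apart from one boundary value.

3. We identify the confidence levels $1-\delta$ at which m-POT is sub-Gaussian under such tails (Corollary 2). They are those for which $\log(1/\delta)$ is at most of order $\min\{n,\ m\log(2k),\ m^2\log(en/m)\}$.

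**Organization.** Section 2 reviews m-POT and earlier guarantees. Section 3 introduces marginal costs and states the results, and Section 4 discusses their scope. All proofs are in the Appendices.

**Notation:** We write $P_{X^m}$ for the empirical measure of a mini-batch $X^m$. The symbol $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $|\cdot|_1$ is the $\ell_1$ norm of a vector. Positive constants $c,C$ may change from line to line. They are universal unless a dependence is stated.

## 2. Background

### 2.1. Mini-batch Partial Optimal Transport

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent, and let $\rho(x,y)\in[0,\infty)$ be a measurable ground cost. For mini-batches $X^m,Y^m$ with cost matrix $A$, the partial transport cost (Caffarelli & McCann, 2010; Figalli, 2010) at fraction $u\in(0,1]$ is

$$\mathrm{POT}_u(P_{X^m},P_{Y^m})=\min\Big\{\langle A,\pi\rangle:\ \pi\ge0,\ \pi\mathbf 1\le\tfrac1m\mathbf 1,\ \pi^\top\mathbf 1\le\tfrac1m\mathbf 1,\ \mathbf 1^\top\pi\mathbf 1=u\Big\}.$$

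**Definition 1.** (m-POT; Nguyen et al., 2022) Let $1\le m\le n$ and $k\ge1$. Form $X_1^m,\dots,X_k^m$ and $Y_1^m,\dots,Y_k^m$ from $2k$ uniformly random $m$-subsets of $\{1,\dots,n\}$, independent of each other and of the data. The m-POT value and its population version are

$$\widehat T_u=\frac1k\sum_{i=1}^k\mathrm{POT}_u(P_{X_i^m},P_{Y_i^m}),\qquad T_u=\mathbb E_{\mu^{\otimes m}\otimes\nu^{\otimes m}}\big[\mathrm{POT}_u(P_{X^m},P_{Y^m})\big].$$

This is the sampling scheme analyzed in the proof of Nguyen et al. (2022). Throughout, we put

$$\Delta_s=\sup_{0<u\le s}|\widehat T_u-T_u|,\qquad N=\min\{n,km\},\qquad L=\log(8/\delta),$$

where $\delta\in(0,1)$, so that $L>2$. We assume $s\ge1/m$. Nothing is lost by this, since Lemma 1(iv) below gives $\Delta_s=sm\,\Delta_{1/m}$ for smaller $s$.

### 2.2. Existing Concentration Guarantees

Suppose that $\rho$ is a distance, and that $R_X=\rho(X,\mathbb EX)$ and $R_Y=\rho(Y,\mathbb EY)$ are $SE(v^2,\gamma)$. This means that $\mathbb Ee^{z(R-\mathbb ER)}\le e^{v^2z^2/2}$ for $|z|<1/\gamma$. Put

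$$B=\rho(\mathbb EX,\mathbb EY)+v^2/\gamma+\max\{\mathbb ER_X,\mathbb ER_Y\}.$$

Up to universal constants, Theorem 1 of Nguyen et al. (2022) states that, with probability at least $1-\delta$,

$$|\widehat T_s-T_s|\le C\,s\,\big[B+\gamma\log(2n)+\gamma L\big]\sqrt{\frac{mL}{N}}.\tag{1}$$

Their statement omits the last term of $B$. It is needed because the $SE$ condition concerns centered variables: for $X,Y$ uniform on $\{-1,1\}$, the condition holds with arbitrarily small $v^2/\gamma$ and $\gamma$. Our proofs do not use (1).

**Related results:** The deviation bounds of Fatras et al. (2020; 2021a; 2021b) also have order $\sqrt{m/N}$, up to logarithms, and assume bounded or light-tailed data. Maurer (2022) gives finer Bernstein inequalities for incomplete U-statistics with bounded kernels. For a bounded cost and a single $s$, the order $N^{-1/2}$ can be obtained by a bounded-differences argument, and we do not claim that case as new. Dedecker et al. (2026) prove Fuk–Nagaev inequalities for the full empirical Wasserstein distance under weak moment assumptions. Boïté et al. (2026) and Jeon (2026) study a complementary question, the gap between population mini-batch OT and exact OT.

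For partial transport on the unit cube, del Barrio & Matrán (2013) show that the empirical distance itself has order $m^{-1/d}$. The question of which confidence levels allow sub-Gaussian estimation under heavy tails was studied for means by Devroye et al. (2016), and for trimmed means by Oliveira et al. (2025).

## 3. Concentration of m-POT via Marginal Costs

We first define marginal costs. We then give the general inequality, followed by the two-sided result for polynomial tails.

### 3.1. Marginal Costs

**Definition 2.** (Marginal Costs) For a nonnegative rectangular matrix $A$, let $W_j(A)$ be the least total cost of a matching of $j$ rows to $j$ columns, with $W_0=0$. Set $\lambda_j(A)=W_j(A)-W_{j-1}(A)$, and set $\lambda_j(A)=\infty$ if no such matching exists. Let

$$J=\lceil sm\rceil,\qquad r=m-J+1,\qquad \Lambda_s=\lambda_J(A),$$

where, in the last expression, $A$ is the cost matrix of a pair of mini-batches with law $\mu^{\otimes m}\otimes\nu^{\otimes m}$.

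The variable $\Lambda_s$ is the left derivative of $u\mapsto\mathrm{POT}_u$ at $s$. Note that $(1-s)m<r\le m$.

**Example 1.** Let $\nu=\delta_0$, let $\mu$ be supported on $[0,\infty)$, and let $\rho(x,y)=|x-y|$. Then $\lambda_j$ is the $j$-th smallest source point. Thus $\Lambda_s$ is large only when the mini-batch contains $r$ large points. For $s=1$, in contrast, the mini-batch cost is a sample mean and one large point suffices.

**Definition 3.** (Polynomial Tails) For $\alpha,\sigma>0$, the class $\mathcal P_\alpha(\sigma)$ consists of the triples $(\mu,\nu,\rho)$ for which there are measurable functions $a,b\ge0$ satisfying

$$\rho(x,y)\le\max\{a(x),b(y)\},\qquad \max\{\mu(a>t),\nu(b>t)\}\le(\sigma/t)^\alpha\quad\text{for all }t>0.$$

For $\rho=\|x-y\|^w$, one can take $a=b=(2\|\cdot\|)^w$. Any two measures with a finite moment of some positive order then belong to one of these classes.

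**Origin of the tools:** The curve $u\mapsto\mathrm{POT}_u$ is the OT-profile of Phatak et al. (2023). Up to sign, the $\lambda_j$ are the max-plus singular values of Hook (2015). Their interlacing is an exchange property of a classical kind (see Murota, 1995), which we prove for completeness. The passage from interlacing to concentration is borrowed from random matrix theory (Guntuboyina & Leeb, 2009; Chatterjee & Ledoux, 2009). We also use the inequality of Talagrand (1995), the block representation of Hoeffding (1963), and a sum of standard deviations familiar from one-dimensional transport (Bobkov & Ledoux, 2019).

### 3.2. Uniform Concentration for Arbitrary Costs

**Theorem 1.** *For every $\kappa>1$, there is a constant $C_\kappa$ such that the following holds for all $\mu,\nu,\rho$, all $1\le m\le n$, $k\ge1$, $s\in[1/m,1]$ and $p\ge2$. If $\|\Lambda_s\|_{\kappa p}<\infty$, then*

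$$\|\Delta_s\|_p\le C_\kappa\,\|\Lambda_s\|_{\kappa p}\sqrt{\frac{sp}{N}}.$$

*In particular, if $\|\Lambda_s\|_{2L}<\infty$, then $\Delta_s\le C\|\Lambda_s\|_{2L}\sqrt{sL/N}$ with probability at least $1-\delta$.*

The proof is in Appendix B.1. Estimating the marginal cost gives the following bounds, which are proved in Appendix B.2.

**Corollary 1.** *Each of the following bounds holds with probability at least $1-\delta$.*

*(a) Under the sub-exponential assumptions of Section 2.2,*

$$\Delta_s\le C\Big[B+\gamma\log\frac{em}{r}+\frac{\gamma L}{r}\Big]\sqrt{\frac{sL}{N}}.$$

*(b) If $(\mu,\nu,\rho)\in\mathcal P_\alpha(\sigma)$ and $L\le\alpha r/4$, then*

$$\Delta_s\le C\sigma\Big(\frac{em}{r}\Big)^{1/\alpha}\sqrt{\frac{sL}{N}}.$$

*(c) Let $\rho=\|x-y\|^w$ on $\mathbb R^d$, with $w>0$. Suppose that $\mu,\nu$ have a finite moment of some positive order, and that their common part $\mu\wedge\nu$ has mass greater than $s$. There are $c,C$, depending only on $\mu,\nu,s,w,d$, such that for $L\le cm/\log(2m)$,*

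$$\Delta_s\le C\,m^{-w/d}\sqrt{L/N}.$$

Part (a) improves (1) by a factor of order at least $\sqrt{sm}$, although it bounds a supremum. For fixed $s<1$ it also removes the factor $\log n$, because $m/r<1/(1-s)$. Part (b) allows costs with infinite mean. Part (c) improves on $N^{-1/2}$ even for bounded data.

The next result, proved in Appendix C.1, shows that the factor $\sqrt{sL/N}$ cannot be improved in general. It also shows that some condition on $\alpha r$ is needed.

**Proposition 1.** *Consider the setting of Example 1.*

*(a) Let $0<x\le s/32$, and let $\widetilde T$ be any estimator computed from the $k$ pairs of mini-batches. For some $\mu$ supported on $\{0,1\}$, so that $\Lambda_s\le1$,*

$$\mathbb P(|\widetilde T-T_s|\ge x)\ge\tfrac14\exp(-160Nx^2/s).$$

*(b) There is $c=c(s,m,\alpha)$ such that, for all $n\ge m$ and $k\ge1$, some triple in $\mathcal P_\alpha(1)$ satisfies*

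$$\mathbb P\big(|\widehat T_s-T_s|\ge c\,k^{1/(\alpha r)-1}\big)\ge\tfrac12.$$

Taking $n=km$ and $k\to\infty$ in (b) shows that the rate $N^{-1/2}$ fails on $\mathcal P_\alpha(1)$ when $\alpha r<2$.

### 3.3. The Deviation Exponent under Polynomial Tails

Corollary 1(b) covers $L$ up to order $m$. For $\alpha r>2$, we can describe all confidence levels. Let $K=\min\{k,\binom nm\}$, the largest possible number of distinct source mini-batches, and define

$$I(x)=\min\big\{N\log(1+x^2),\ m\log\big(K(2+x)\big)\big\}.$$

**Theorem 2.** *Fix $s\in(0,1)$ and $\alpha>0$. There are constants $c,C$, depending only on $s$ and $\alpha$, with the following property. If $sm\ge1$ and $\alpha r>2$, then for all $n\ge m$, $k\ge1$ and $\sigma,x>0$,*

$$\tfrac14e^{-CI(x)}\le\sup_{\mathcal P_\alpha(\sigma)}\mathbb P\big(|\widehat T_s-T_s|\ge\sigma x\big)\le\sup_{\mathcal P_\alpha(\sigma)}\mathbb P\big(\Delta_s\ge\sigma x\big)\le Ce^{-cI(x)}.$$

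The condition $\alpha r>2$ holds whenever $m\ge2/(\alpha(1-s))$. The first term of $I$ corresponds to a collective fluctuation of the observed points. The second corresponds to one mini-batch filled with outliers.

**Corollary 2.** *In the setting of Theorem 2, let $L_*=\min\{N,m\log(2K)\}$. There are $c,C$, depending only on $s,\alpha$, such that every triple in $\mathcal P_\alpha(\sigma)$ satisfies*

$$\mathbb P\big(\Delta_s>C\sigma\sqrt{L/N}\big)\le\delta\qquad\text{whenever }L\le cL_*.$$

*Conversely, for every $D>0$ there is $C'=C'(s,\alpha,D)$ such that, whenever $L\ge C'L_*$, some triple in the class satisfies $\mathbb P(|\widehat T_s-T_s|\ge D\sigma\sqrt{L/N})>\delta$.*

Both results are proved in Appendix C.2.

**Practical consideration:** The threshold $L_*$ has the same order as

$$\min\{n,\ m\log(2k),\ m^2\log(en/m)\}.$$

Hence drawing more than $n/m$ mini-batches no longer improves the order of the typical worst-case error, but it continues to protect against rare large errors. With $k\ge\binom nm$, sub-Gaussian behavior extends to $\delta=e^{-cn}$ precisely when $m$ is at least of order $\sqrt{n/\log n}$.

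Since the upper bounds concern $\Delta_s$, they also apply to $|\widehat T_{\hat s}-T_{\hat s}|$ for any fraction $\hat s\le s$ chosen from the data and shared by all mini-batches. This is relevant to the adaptive choice of $s$, which Nguyen et al. (2022) raise as future work.

## 4. Discussion

The fluctuations of m-POT are controlled by the marginal cost of transport. Making this cost large takes about $(1-s)m$ outliers in a single mini-batch. This is why the estimator concentrates under heavy tails, and it also determines where sub-Gaussian behavior ends.

We have not optimized the constants, and Theorem 2 is sharp for fixed $s$ and $\alpha$. We do not claim that parts (a) and (c) of Corollary 1 are optimal. The boundary case $\alpha r=2$, repeated indices inside a mini-batch, and the bias relative to full-batch POT are not treated.

---

# Supplement

Appendix A contains the deterministic facts about marginal costs. Appendix B proves the general inequality and its corollary. Appendix C proves the lower bounds and determines the deviation exponent. We use the standard relations between tails, moments and moment generating functions of sub-Gaussian and sub-exponential variables (Wainwright, 2019, Chapter 2).

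## A. Properties of Marginal Costs

**Lemma 1.** *Let $A$ be a nonnegative matrix.*

*(i) We have $0\le\lambda_1(A)\le\lambda_2(A)\le\cdots$.*

*(ii) If $A'$ is obtained by deleting one row or one column of $A$, then $\lambda_j(A)\le\lambda_j(A')\le\lambda_{j+1}(A)$.*

*(iii) If $\lambda_j(A)\le t<\infty$, then $A$ has a $j\times j$ submatrix $A_0$ such that every nonnegative matrix containing $A_0$ as a submatrix has $\lambda_j\le t$.*

*(iv) If $A$ is the cost matrix of two mini-batches, then $\mathrm{POT}_u=\int_0^u\lambda_{\lceil mz\rceil}(A)\,dz$.*

*(v) If $A$ is $m\times m$ and $A_{il}\le\max\{a_i,b_l\}$ for all $i,l$, then $\lambda_j(A)\le\max\{a_{(j)},b_{(j)}\}$ for $j\le m$. Here $a_{(j)}$ and $b_{(j)}$ are the $j$-th smallest values.*

*Proof.* Let $M,M'$ be matchings with $|M|-|M'|=\ell\ge1$. Their symmetric difference consists of vertex-disjoint alternating paths and cycles. At least $\ell$ of these are paths whose first and last edges belong to $M$. Every vertex of such a path is covered by $M$. Exchanging edges along it produces matchings of sizes $|M|-1$ and $|M'|+1$ with the same combined cost.

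In (i) and (ii), an inequality with infinite right-hand side is trivial. In the remaining cases, all the matchings used below exist.

(i) Exchange between optimal matchings of sizes $j+1$ and $j-1$. This gives $2W_j\le W_{j+1}+W_{j-1}$. Also $\lambda_1=W_1\ge0$.

(ii) First let $M$ be optimal of size $j$ in $A'$, and let $M'$ be optimal of size $j-1$ in $A$. The path avoids the deleted vertex because $M$ does. Hence

$$W_{j-1}(A')+W_j(A)\le W_j(A')+W_{j-1}(A),$$

which is the first inequality. Next let $M$ be optimal of size $j+1$ in $A$, and let $M'$ be optimal of size $j-1$ in $A'$. There are two vertex-disjoint paths, and one of them avoids the deleted vertex. Exchanging along it gives

$$W_j(A)+W_j(A')\le W_{j+1}(A)+W_{j-1}(A'),$$

which is the second inequality.

(iii) Let $A_0$ be spanned by an optimal matching of size $j$. Then $W_j(A_0)=W_j(A)$ and $W_{j-1}(A_0)\ge W_{j-1}(A)$, so $\lambda_j(A_0)\le t$. By (ii), adding rows and columns cannot increase $\lambda_j$.

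(iv) Let $W$ be the piecewise linear interpolation of $j\mapsto W_j(A)$, which is convex by (i). For a feasible $\pi$, the matrix $m\pi$ is doubly substochastic. It is therefore a convex combination of matching matrices, and their mean size is $um$. Jensen's inequality gives $\langle A,\pi\rangle\ge W(um)/m$. A mixture of optimal matchings of sizes $\lfloor um\rfloor$ and $\lceil um\rceil$ attains this value, which equals the stated integral.

(v) An optimal matching of size $j-1$ misses one of the $j$ rows with smallest $a_i$ and one of the $j$ columns with smallest $b_l$. Add the edge joining them. $\square$

Suppose that $\rho\le\max\{a,b\}$ and that $\mu(a>t),\nu(b>t)\le q(t)$. By (v), the event $\Lambda_s>t$ requires $r$ source points with $a>t$ or $r$ target points with $b>t$. Thus

$$G(t):=\mathbb P(\Lambda_s>t)\le2\binom mr q(t)^r\le2\Big(\frac{em\,q(t)}{r}\Big)^r.\tag{2}$$

## B. Uniform Concentration of m-POT

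For a pair of mini-batches and a level $t\ge0$, define

$$f_t=\#\{j\le J:\lambda_j\le t\},\qquad V_t=\big(\mathbf 1\{\lambda_j>t\}\big)_{j\le J}=\big(\mathbf 1\{f_t<j\}\big)_{j\le J}.$$

For two pairs of mini-batches, we have $|V_t-V_t'|_1=|f_t-f_t'|$.

Let $\widehat V_t$ be the average of $V_t$ over the $k$ sampled pairs. Let $U_t$ be its average over all $\binom nm^2$ pairs, so that $U_t=\mathbb E[\widehat V_t\mid\text{data}]$. Each sampled pair has unconditional law $\mu^{\otimes m}\otimes\nu^{\otimes m}$, and $\mathbb EV_t$ refers to this law. Put

$$\mathcal E_1(t)=\frac1m|\widehat V_t-U_t|_1,\qquad \mathcal E_2(t)=\frac1m|U_t-\mathbb EV_t|_1,\qquad \mathcal E=\mathcal E_1+\mathcal E_2.$$

Suppose that $\mathbb E\Lambda_s<\infty$. Lemma 1(iv) and the identity $\lambda_j=\int_0^\infty V_{t,j}\,dt$ give

$$\Delta_s\le\frac1m\sum_{j\le J}\Big|\int_0^\infty(\widehat V_{t,j}-\mathbb EV_{t,j})\,dt\Big|\le\int_0^\infty\mathcal E(t)\,dt.\tag{3}$$

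We will use the block representation of Hoeffding (1963). Let $h=\lfloor n/m\rfloor\ge n/(2m)$. Permute each sample, cut it into $h$ disjoint blocks of size $m$, and average $V_t$ over the $h$ pairs of corresponding blocks. Averaging the result over both permutations gives $U_t$. By convexity, the $L^p$ norm of any seminorm of $U_t-\mathbb EV_t$ is at most the corresponding quantity for an average of $h$ independent copies of $V_t$.

### B.1. Proof of Theorem 1

We need the following form of Talagrand's inequality (Alon & Spencer, 2016, Theorem 7.7.1). Let $g$ be a nonnegative integer-valued function of independent variables that changes by at most one when one variable changes. Suppose that whenever $g\ge j$, the values of at most $2j$ variables force $g\ge j$. Then, for integers $j\ge1$ and $z\ge0$,

$$\mathbb P(g\le j-z)\,\mathbb P(g\ge j)\le e^{-z^2/(8j)}.$$

If also $g\le J$, and $M$ is an integer median of $g$, it follows that

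$$\mathbb P(|g-M|\ge z)\le4e^{-z^2/(8J)}.\tag{4}$$

**Lemma 2.** *Draw pairs of mini-batches independently, either from $\mu^{\otimes m}\otimes\nu^{\otimes m}$ or uniformly from a fixed data set. Fix $t$, and let $V,V^{(1)},V^{(2)},\dots$ be the resulting copies of $V_t$. Then, for all $\zeta>0$, $\ell\ge1$ and $p\ge2$,*

$$\sum_{j\le J}\mathrm{Var}(V_j)^\zeta\le C_\zeta\sqrt J,\qquad \bigg\|\,\Big|\frac1\ell\sum_{i=1}^\ell(V^{(i)}-\mathbb EV)\Big|_1\bigg\|_p\le C\sqrt{\frac{Jp}{\ell}}.$$

*The constants do not depend on the measures, the data set or $t$.*

*Proof.* Let $f,f'$ be the values of $f_t$ on two independent draws. We first show that

$$\mathbb P(|f-f'|\ge z)\le8e^{-z^2/(32J)}.\tag{5}$$

In the population case, pair the $i$-th source point of the first draw with the $i$-th source point of the second. In the fixed-data case, let $S,S'$ be the two source index sets. Keep $S\cap S'$ in both draws, and pair $S\setminus S'$ with $S'\setminus S$ by a uniformly random bijection. Treat the target points in the same way.

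Now swap the members of each pair between the two draws according to independent fair signs $\xi$. This preserves the joint law of the draws. In the fixed-data case, the reason is that all triples $(S,S',\text{pairing})$ with a given intersection are equally likely. Conditionally on everything except $\xi$, the two values of $f_t$ have the form $g(\xi)$ and $g(-\xi)$.

By Lemma 1(ii), deleting a row or a column lowers $f_t$ by zero or one. Hence replacing a row or a column changes $f_t$ by at most one, and so does changing one sign. By Lemma 1(iii), the event $g\ge j$ is forced by at most $2j$ signs. Applying (4) to $g(\xi)$ and $g(-\xi)$, which have the same conditional law, proves (5).

Let $M$ be an integer median of $f$. Since $f$ and $f'$ are independent, (5) gives $\mathbb P(\pm(f-M)\ge z)\le16e^{-z^2/(32J)}$ for $z\ge0$. Therefore

$$\mathrm{Var}(V_j)\le\min\{\mathbb P(f<j),\mathbb P(f\ge j)\}\le16e^{-(j-M)^2/(32J)}.$$

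Summing the $\zeta$-th powers proves the first claim.

For the second claim, let $Z=|\sum_{i\le\ell}(V^{(i)}-\mathbb EV)|_1$. The first claim gives

$$\mathbb EZ\le\sqrt\ell\sum_{j\le J}\mathrm{Var}(V_j)^{1/2}\le C\sqrt{\ell J}.$$

Reveal the draws one at a time. The $i$-th Doob martingale difference of $Z$ is bounded in absolute value by $\mathbb E[\,|f^{(i)}-f'|\mid f^{(i)}]$, where $f'$ is a fresh copy. This bound is independent of the earlier draws. By (5) and Jensen's inequality, its $L^q$ norm is at most $C\sqrt{Jq}$ for every $q\ge1$. Each difference thus has conditional moment generating function at most $e^{CJz^2}$ for all $z\in\mathbb R$. Multiplying these bounds yields $\|Z-\mathbb EZ\|_p\le C\sqrt{\ell Jp}$. $\square$

*Proof of Theorem 1.* We bound $\mathcal E(t)$ in two ways and then interpolate. Recall that $G(t)=\mathbb P(\Lambda_s>t)$, and note that $J\le2sm$ and $k^{-1/2}+h^{-1/2}\le3\sqrt{m/N}$.

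**Bound for high moments:** Apply Lemma 2 to $\mathcal E_1$ conditionally on the data, and to $\mathcal E_2$ through the block representation. For every $t\ge0$ and $p\ge2$,

$$\|\mathcal E(t)\|_p\le\frac{C\sqrt{Jp}}{m}\big(k^{-1/2}+h^{-1/2}\big)\le C\sqrt{\frac{sp}{N}}.\tag{6}$$

**Bound for the second moment:** The law of total variance and the block representation give

$$\mathbb E(\widehat V_{t,j}-U_{t,j})^2\le\frac{\mathrm{Var}(V_{t,j})}{k},\qquad \mathrm{Var}(U_{t,j})\le\frac{\mathrm{Var}(V_{t,j})}{h}.$$

For $j\le J$ we have $\mathrm{Var}(V_{t,j})\le G(t)$. Thus, for $\zeta\in(0,1)$, Lemma 2 gives

$$\|\mathcal E(t)\|_2\le\frac{3\,G(t)^{\zeta/2}}{\sqrt{mN}}\sum_{j\le J}\mathrm{Var}(V_{t,j})^{(1-\zeta)/2}\le C_\zeta\sqrt{\frac sN}\,G(t)^{\zeta/2}.\tag{7}$$

**Interpolation:** Choose $\zeta\in(0,1)$ with $\kappa\zeta^2=(1+\kappa)/2$. Put $p'=(p-2\zeta)/(1-\zeta)$, which lies in $[2,p/(1-\zeta)]$. Hölder's inequality gives

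$$\|\mathcal E(t)\|_p^p\le\|\mathcal E(t)\|_2^{2\zeta}\,\|\mathcal E(t)\|_{p'}^{p-2\zeta}.$$

By (6) and (7), it follows that $\|\mathcal E(t)\|_p\le C_\kappa\sqrt{sp/N}\,G(t)^{\zeta^2/p}$. Let $D=\|\Lambda_s\|_{\kappa p}$. Markov's inequality gives

$$\int_0^\infty G(t)^{\zeta^2/p}\,dt\le\int_0^\infty\min\{1,(D/t)^{(1+\kappa)/2}\}\,dt=\frac{\kappa+1}{\kappa-1}D.$$

The moment bound now follows from (3) and Minkowski's inequality. For the probability bound, take $\kappa=2$ and $p=L$, and use $\mathbb P(\Delta_s>e\|\Delta_s\|_L)\le e^{-L}\le\delta$. $\square$

### B.2. Proof of Corollary 1

In each case it suffices to bound $\|\Lambda_s\|_{2L}$.

**Part (a):** Take $a(x)=\rho(\mathbb EX,\mathbb EY)+2\rho(x,\mathbb EX)$, and define $b$ in the same way with $\mathbb EY$. The triangle inequality gives $\rho\le\max\{a,b\}$. The $SE$ condition implies $\mathbb P(R-\mathbb ER>t)\le e^{-t/(2\gamma)}$ for $t\ge v^2/\gamma$. We may therefore take $q(2B+t)=e^{-t/(4\gamma)}$ for $t\ge0$. By (2),

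$$\mathbb P\Big(\Lambda_s>2B+4\gamma\log\frac{em}{r}+t\Big)\le2e^{-rt/(4\gamma)}.$$

Hence $\|\Lambda_s\|_{2L}\le2B+4\gamma\log(em/r)+C\gamma L/r$.

**Part (b):** Let $t_0=\sigma(em/r)^{1/\alpha}$. By (2), $G(t)\le2(t_0/t)^{\alpha r}$. For $1\le p\le\alpha r/2$, integration gives

$$\mathbb E\Lambda_s^p\le t_0^p\Big(1+\frac{2p}{\alpha r-p}\Big)\le3t_0^p.\tag{8}$$

Take $p=2L$.

**Part (c):** Choose $\eta>0$ and a cube $Q$ with $(\mu\wedge\nu)(Q)\ge s+4\eta$. Since $L>2$, taking $c$ small allows us to assume that $\eta^2m\ge1$. Partition $Q$ into $M=\lfloor(\eta^2m)^{1/d}\rfloor^d$ equal cubes. The cost between two points of the same small cube is at most $\omega=Cm^{-w/d}$.

Let $Z_i,Z_i'$ count the source and target points of a mini-batch pair in the $i$-th cube, and put $H=\sum_i\min\{Z_i,Z_i'\}$. Matching inside the cubes shows that $W_H\le m\omega$. By the Cauchy–Schwarz inequality,

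$$\mathbb EH\ge m(s+4\eta)-\sum_i\Big(\sqrt{\mathrm{Var}\,Z_i}+\sqrt{\mathrm{Var}\,Z_i'}\Big)\ge m(s+4\eta)-2\sqrt{mM}\ge m(s+2\eta).$$

Changing one of the $2m$ points changes $H$ by at most one. The bounded-differences inequality gives $\mathbb P(H<m(s+\eta))\le e^{-\eta^2m}$. Outside this event, Lemma 1(i) yields

$$\eta m\,\Lambda_s\le(H-J+1)\lambda_J\le W_H\le m\omega.$$

By the Cauchy–Schwarz inequality again,

$$\|\Lambda_s\|_{2L}\le\omega/\eta+\|\Lambda_s\|_{4L}\,e^{-\eta^2m/(4L)}.$$

The moment assumption places the triple in some $\mathcal P_\alpha(\sigma)$, and we have $s<1$. For $c$ small enough, (8) bounds $\|\Lambda_s\|_{4L}$ by a constant, and the exponential factor is at most $m^{-w/d}$. $\square$

## C. Sharpness and the Deviation Exponent

### C.1. Proof of Proposition 1

**Part (a):** Let $\mu=\theta\delta_0+(1-\theta)\delta_1$. Then $T_s=m^{-1}\mathbb E(sm-Z)_+$ with $Z\sim\mathrm{Bin}(m,\theta)$. Let $Z'\sim\mathrm{Bin}(m-1,\theta)$. Since $\lfloor sm\rfloor\ge sm/2$, for $\theta\le s/4$ we have

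$$-\frac{dT_s}{d\theta}=\mathbb E\min\{1,(sm-Z')_+\}\ge\mathbb P(Z'<\lfloor sm\rfloor)\ge1-\frac{m\theta}{\lfloor sm\rfloor}\ge\frac12.$$

The values of $T_s$ at $\theta_0=s/8$ and $\theta_1=s/8+4x$ therefore differ by at least $2x$.

The index sets are independent of the data and involve at most $N$ distinct source points. So the two laws of the observations satisfy

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le N\frac{(4x)^2}{\theta_0(1-\theta_0)}\le\frac{160Nx^2}{s}.$$

The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) states that $\mathbb P_0(F)+\mathbb P_1(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_0)}$ for every event $F$. Apply it to $F=\{|\widetilde T-T_s(\theta_0)|\ge x\}$, and note that $|\widetilde T-T_s(\theta_1)|\ge x$ on $F^c$.

**Part (b):** Take $\mu=(1-q)\delta_0+q\delta_z$, with $q=(2k\binom mr)^{-1/r}$ and $z=q^{-1/\alpha}$. With $a=b=2|\cdot|$ the tail bound would carry an extra constant, so we regard the target space as the single point $0$ and take $a(x)=x$ and $b=0$. The triple then belongs to $\mathcal P_\alpha(1)$.

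By a union bound, with probability at least $1/2$ no mini-batch contains $r$ points at $z$. On that event $\widehat T_s=0$, whereas

$$T_s\ge\Big(s-\frac{J-1}{m}\Big)zq^r=c\,k^{1/(\alpha r)-1}.\qquad\square$$

### C.2. Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* By scaling, assume that $\sigma=1$. Constants now depend on $s$ and $\alpha$. Put $\varepsilon=1-s$ and $y=2+x$, and recall that $\varepsilon m\le r\le m$. By (2) and $\alpha r>2$, we have $\mathbb E\Lambda_s<\infty$ throughout the class.

**Lower bound:** We work in Example 1, again with $a(x)=x$ and $b=0$. Take $\mu=(1-q)\delta_0+q\delta_z$, with $z\ge1$ and $q=(\varepsilon/e)z^{-\alpha}$. This triple belongs to $\mathcal P_\alpha(1)$, and

$$T_s\le z\binom mrq^r\le z^{1-\alpha r}\le1.$$

Thus $\widehat T_s\ge y$ implies an error of at least $x$. A source mini-batch located entirely at $z$ has cost $sz$. We condition on the index sets and make two choices of $z$.

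First take $z=y/s$. With probability at least $q^N\ge e^{-CN\log y}$, all the source points that are used equal $z$, and then $\widehat T_s=y$. For $x>s/32$ we have $\log y\le C\log(1+x^2)$. For $x\le s/32$ we use Proposition 1(a) instead, whose triples also belong to $\mathcal P_\alpha(1)$. In both cases, the supremum is at least $\frac14e^{-CN\log(1+x^2)}$.

Next take $z=Ky/s$. Some source index set makes up at least a fraction $1/K$ of the $k$ draws. With probability $q^m\ge e^{-Cm\log(Ky)}$, all of its points equal $z$, and then $\widehat T_s\ge y$. The larger of the two estimates proves the lower bound.

**Parameters for the upper bound:** We show that

$$\mathbb P(\Delta_s>C_1x)\le Ce^{-cI(x)}.\tag{9}$$

This suffices. Indeed, concavity of the logarithm gives $I(x/D)\ge I(x)/D^2$ for $D\ge1$, so $C_1$ can be absorbed into $c$. We may assume that $p:=I(x)\ge2$, since otherwise (9) holds by enlarging $C$.

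Let $r_0$ be the least integer with $\alpha r_0>2$. Fix $\beta\in(2,\alpha r_0)$ and put $\eta=\alpha/\beta-1/r_0>0$. Since $r\ge r_0$,

$$\alpha r/\beta-1\ge\eta r.\tag{10}$$

Define

$$\theta=\varepsilon e^{-5},\qquad \tau=(e^3/\theta)^{1/\alpha}\sqrt y,\qquad \psi(t)=(\tau/t)^\beta.$$

For $t\ge\tau$, inequality (2) gives

$$G(t)\le2e^{-7r}y^{-\alpha r/2}(\tau/t)^{\alpha r}\le e^{-3r}\psi(t).\tag{11}$$

**Tail bound given the data:** Let $G_n(t)=U_{t,J}$ be the conditional probability, given the data, that a sampled pair has $\lambda_J>t$. We claim that there is an event $\mathcal A$, determined by the data, with $\mathbb P(\mathcal A^c)\le Ce^{-cp}$, on which

$$G_n(t)\le e^{-3r}\psi(t)\qquad\text{for all }t\ge\tau.\tag{12}$$

For $r\le\ell\le n$, put $\varphi_\ell=\max\{1,\theta n/\ell\}$ and $\tau_\ell=\tau\varphi_\ell^{r/\beta}$. Let $\mathcal A$ be the event that, for every such $\ell$, fewer than $\ell$ of the values $a(X_i)$ exceed $\tau_\ell$, and fewer than $\ell$ of the values $b(Y_i)$ do.

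Suppose that $\mathcal A$ holds, that $t\ge\tau$, and that exactly $\ell$ of the $a(X_i)$ exceed $t$. If $\ell<r$, no mini-batch contains $r$ of these points. Otherwise $\tau\le t<\tau_\ell$. This forces $\varphi_\ell=\theta n/\ell$ and $\varphi_\ell^{-r}\le\psi(t)$. The conditional probability that a mini-batch contains $r$ of these points is then at most

$$\binom mr\Big(\frac\ell n\Big)^r\le\Big(\frac{e\ell}{\varepsilon n}\Big)^r=e^{-4r}\varphi_\ell^{-r}\le e^{-4r}\psi(t).$$

The same holds for the target points. Lemma 1(v) now gives (12).

To estimate $\mathbb P(\mathcal A^c)$, use a union bound, the inequality $en/\ell\le e\varphi_\ell/\theta$, and (10):

$$\mathbb P(\mathcal A^c)\le2\sum_{\ell=r}^n\Big(\frac{en}{\ell}\tau_\ell^{-\alpha}\Big)^\ell\le2\sum_{\ell=r}^ne^{-2\ell}\,y^{-\alpha\ell/2}\,\varphi_\ell^{-\eta r\ell}.$$

It remains to check that $\ell\log y+m\ell\log\varphi_\ell\ge cp$ for each $\ell$.

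- If $\ell\ge\theta n/e$, then $\ell\log y\ge cN\log(1+x^2)\ge cp$.
- If $r\le\ell<\theta n/e$, we use that $\ell\log(\theta n/\ell)$ is increasing on this range. Since $\log(\theta n/r)>1$, we obtain
$$\ell\log\varphi_\ell\ge r\log\frac{\theta n}{r}\ge cm\log\frac{en}{m}\ge c\log K.$$
Together with $\ell\log y\ge\varepsilon m\log y$, this gives the lower bound $cm\log(Ky)\ge cp$.

This proves the claim.

**A Bernoulli estimate:** Let $Z$ be a Bernoulli variable with mean $q\le e^{-3r}\psi(t)$. For $|z|\le r$,

$$\log\mathbb Ee^{z(Z-q)}\le q(e^z-1-z)\le\frac{qe^rz^2}{2}\le\frac{\psi(t)z^2}{2r}.$$

By the sub-exponential moment bound and $r\ge\varepsilon m$, the average $\bar Z$ of $\ell$ independent copies satisfies

$$\|\bar Z-q\|_p\le C\bigg(\sqrt{\frac{\psi(t)\,p}{\ell m}}+\frac{p}{\ell m}\bigg).\tag{13}$$

Also $\int_\tau^\infty\sqrt{\psi(t)}\,dt\le C\tau$, because $\beta>2$.

We now estimate the integral in (3). Each $L^p$ bound below is converted by Markov's inequality into a bound that is larger by a factor $e$ and fails with probability at most $e^{-p}$.

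**Bound for low levels:** By (6),

$$\Big\|\int_0^\tau\mathcal E(t)\,dt\Big\|_p\le C\tau\sqrt{p/N}.$$

**Bound for $\mathcal E_2$ at high levels:** Put $t_2=\tau\max\{1,\sqrt{n/p}\}$. By (11) and the block representation, (13) applies with $\ell=h$ to each of the $J\le m$ coordinates. Since $(t_2-\tau)p/n\le\tau\sqrt{p/n}$,

$$\Big\|\int_\tau^{t_2}\mathcal E_2(t)\,dt\Big\|_p\le C\tau\sqrt{p/n}.$$

On $\mathcal A$, inequalities (11) and (12) give $\mathcal E_2(t)\le\max\{G(t),G_n(t)\}\le(\tau/t)^2$ for $t\ge\tau$. Hence

$$\int_{t_2}^\infty\mathcal E_2(t)\,dt\le\tau^2/t_2\le\tau\sqrt{p/n}.$$

**Bound for $\mathcal E_1$ at high levels:** Put $t_1=\tau k^{1/\beta}$. Conditionally on data in $\mathcal A$, inequality (13) applies to each coordinate with $\ell=k$. Therefore

$$\Big\|\mathbf 1_{\mathcal A}\int_\tau^{t_1}\mathcal E_1(t)\,dt\Big\|_p\le C\tau\sqrt{\frac{p}{km}}+\frac{Ct_1p}{km}.$$

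Let $\mathcal B$ be the event that all $k$ sampled pairs have $\lambda_J\le t_1$. By (10), (11) and $K\le k$,

$$\mathbb P(\mathcal B^c)\le kG(t_1)\le y^{-\alpha r/2}k^{-\eta r}\le e^{-cp}.$$

On $\mathcal A\cap\mathcal B$, we have $\widehat V_t=0$ for $t\ge t_1$, and so

$$\int_{t_1}^\infty\mathcal E_1(t)\,dt\le\int_{t_1}^\infty G_n(t)\,dt\le\frac{e^{-3r}t_1}{k}\le\frac{Ct_1p}{km}.$$

**Conclusion:** Combining these bounds in (3), we find that, with probability at least $1-Ce^{-cp}$,

$$\Delta_s\le C\tau\sqrt{\frac pN}\,\Big(1+k^{1/\beta-1/2}\sqrt{\frac pm}\Big).$$

The definition of $p$ gives $p/N\le\log(1+x^2)$ and $p/m\le\log k+\log y$. Since $\beta>2$, the last factor is at most $C\sqrt{\log y}$. Thus

$$\Delta_s\le C\sqrt{(2+x)\log(2+x)\log(1+x^2)}\le C_1x.$$

This proves (9) and the theorem. $\square$

*Proof of Corollary 2.* Let $x=D\sqrt{L/N}$. If $L\le L_*/D^2$, then $x\le1$, and

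$$I(x)\ge\min\{Nx^2/2,\ m\log(2K)\}\ge D^2L/2.$$

For a sufficiently large $D=D(s,\alpha)$, the upper bound of Theorem 2 is then at most $e^{-L}\le\delta$.

For the converse, fix any $D>0$. We have $I(x)\le CL_*\log(2+x)$ and $x\le D\sqrt{L/L_*}$. Hence $I(x)/L\to0$ as $L/L_*\to\infty$, uniformly in $n,m,k$. Moreover $L_*\ge\log2$, so $L\to\infty$ as well. Once $L/L_*$ is large enough, the lower bound $\frac14e^{-CI(x)}$ therefore exceeds $8e^{-L}=\delta$. $\square$
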